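\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{indentfirst}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\newtheorem*{Th}{Theorem}
\newtheorem{Lm}{Lemma}
\newtheorem{coll}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{[t_0,\vartheta_0]}
\newcommand{\To}{(t_0,\vartheta_0)}
\newcommand{\VF}{\mathrm{VALF}}
\newcommand{\VI}{\mathrm{VALI}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sca}[2]{\langle #1,#2\rangle}

\begin{document}
\title{On the Set of Values of Differential Games with the Isaacs Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider zero-sum differential games with terminal payoff, compact control sets, and continuous dynamics which are locally Lipschitz in the state and have sublinear growth. In every dimension $n\ge2$ we construct a value function which is not the value of any such game satisfying the Isaacs condition. A Denjoy--Carleman class (with a log-convex weight sequence) contains an example if and only if it is not quasianalytic. There is also a continuously differentiable value function which does not coincide with the value of an Isaacs game on any open set.
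\end{abstract}

\section{Introduction}

This paper concerns an inverse problem for zero-sum differential games in the formalization of N.N.~Krasovskii and A.I.~Subbotin \cite{KS}. Under the Isaacs condition a game has a value in feedback strategies. Without this condition a value exists if one of the players uses counter-strategies. Yu.~Averboukh \cite{Av} described the set $\VF$ of all functions which are values of games of the second kind. He showed that for a one-dimensional state it coincides with the set $\VI$ of values of games with the Isaacs condition. The case of dimension $n\ge2$ is not settled there.

We study the following question: given the value of a game, can one find a game with the Isaacs condition and the same value? There is much freedom in the choice of the new game, since a smooth value prescribes the Hamiltonian in at most one direction at each position. Nevertheless, the answer is negative for every $n\ge2$, even for infinitely differentiable values. We also find how regular a counterexample can be. The answer is positive for analytic, quasianalytic and semialgebraic values, and for values which have locally Lipschitz derivatives and a nonvanishing gradient in the state. Our examples show that neither quasianalyticity nor the Lipschitz modulus can be relaxed.

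\section{Preliminaries}

Throughout, $|\cdot|$ is the Euclidean norm, $e_1,\dots,e_n$ is the standard basis of $\R^n$, and $\nabla$ is the gradient in the state variable. Consider the system
$$\dot x=f(t,x,u,v),\qquad t\in\T,\quad x\in\R^n,\quad u\in P,\quad v\in Q.$$
The control $u$ minimizes and the control $v$ maximizes the payoff $\sigma(x(\vartheta_0))$. As in \cite{Av}, the sets $P,Q$ are finite-dimensional compacts, $\sigma$ is locally Lipschitz, $|\sigma(x)|\le\Lambda_\sigma(1+|x|)$, and
\begin{itemize}
\item[F1.] $f$ is continuous;
\item[F2.] $f$ is locally Lipschitz in $x$, uniformly in $(t,u,v)$;
\item[F3.] $|f(t,x,u,v)|\le\Lambda_f(1+|x|)$.
\end{itemize}
Put
$$H^{(-)}(t,x,s)=\max_{v\in Q}\min_{u\in P}\sca{s}{f(t,x,u,v)},\qquad
H^{(+)}(t,x,s)=\min_{u\in P}\max_{v\in Q}\sca{s}{f(t,x,u,v)}.$$
The Isaacs condition is the identity $H^{(-)}=H^{(+)}$. The set $\VF$ consists of the values of all these games in the class counter-strategy/strategy. The set $\VI\subset\VF$ consists of the values of the games with the Isaacs condition.

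Let $\mathrm{Lip}_B$ be the set of locally Lipschitz functions $\varphi:\T\times\R^n\to\R$ such that $\varphi(\vartheta_0,\cdot)$ has sublinear growth. Such a function is a minimax solution of the equation
\begin{equation}\label{HJ}
\varphi_t+H(t,x,\nabla\varphi)=0
\end{equation}
if at each $(t,x)\in\To\times\R^n$
\begin{equation}\label{mm}
\begin{aligned}
a+H(t,x,s)&\le0\quad\forall(a,s)\in D^-\varphi(t,x),\\
a+H(t,x,s)&\ge0\quad\forall(a,s)\in D^+\varphi(t,x).
\end{aligned}
\end{equation}
Here $D^-$ and $D^+$ are the Dini subdifferential and superdifferential. For $\varphi\in C^1$ and continuous $H$ this means that (\ref{HJ}) holds pointwise. By \cite{Sub}, a function $\varphi\in\mathrm{Lip}_B$ is the value of the game with dynamics $f$ and payoff $\varphi(\vartheta_0,\cdot)$ if and only if it is a minimax solution for $H=H^{(-)}$.

The function $H=H^{(-)}$ has the following properties.
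\begin{itemize}
\item[H1.] $H$ is continuous, and positively homogeneous in $s$.
\item[H2.] $|H(t,x,s)-H(t,x,s')|\le\Upsilon(1+|x|)|s-s'|$ for some $\Upsilon>0$.
\item[H3.] For every bounded $B\subset\R^n$ there is $L>0$ such that $|H(t,x,s)-H(t,x',s)|\le L|s||x-x'|$ for $x,x'\in B$.
\end{itemize}
Conversely, any $H$ satisfying H1--H3 equals $H^{(-)}$ for the dynamics
\begin{equation}\label{ES}
f(t,x,u,v)=H(t,x,z)z'+\Upsilon(1+|x|)\bigl[z'+y+(1+\sca yz)y'\bigr],
\end{equation}
where $u=(y,y')$, $v=(z,z')$, and $y,y',z,z'$ range over the closed unit ball (\cite[Lemma 2]{Av}, following \cite{ES}). Hence \emph{a function $\varphi\in\mathrm{Lip}_B$ belongs to $\VF$ if and only if it is a minimax solution for some $H$ satisfying} H1--H3. If $H$ depends only on $s$, one may replace $\Upsilon(1+|x|)$ in (\ref{ES}) by the Lipschitz constant of $H$. This gives a game with simple motions $\dot x=f(u,v)$.

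We call $H$ an \emph{Isaacs Hamiltonian} if $H=H^{(-)}=H^{(+)}$ for some $f$ satisfying F1--F3, where $P,Q$ may be any compact metric spaces. Every compact metric space is a continuous image of the Cantor set, so this freedom adds no new Hamiltonians. Thus $\VI$ consists of the minimax solutions $\varphi\in\mathrm{Lip}_B$ of equations with Isaacs Hamiltonians. The Hamiltonian of any game played in mixed strategies \cite{KS,BLQ} is an Isaacs Hamiltonian, the controls being probability measures.

Let us recall two notions of regularity. Let $1=M_0\le M_1\le\dots$ and $M_j^2\le M_{j-1}M_{j+1}$. The \emph{Denjoy--Carleman class} $C^M$ consists of the functions which are smooth in a neighbourhood of $\T\times\R^n$ and satisfy, on each compact subset of it, estimates $|\partial^\alpha\varphi|\le C^{|\alpha|+1}|\alpha|!\,M_{|\alpha|}$ for all $\alpha$. The class is \emph{quasianalytic} if
$$\sum_{j}\frac{M_j}{(j+1)M_{j+1}}=\infty .$$
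For $M_j\equiv1$ we get the real-analytic functions. For $M_j=(j!)^c$, $c>0$, we get the Gevrey classes, which are not quasianalytic.

We call $\varphi$ \emph{tame} if, for every closed cube $B$, its restriction to $\T\times B$ is definable in some o-minimal expansion of the real field \cite{vdD}. Semialgebraic functions and continuous subanalytic functions are tame. By the theorem of Rolin, Speissegger and Wilkie \cite{RSW}, so are all functions of a quasianalytic class $C^M$.

\section{Main Result}\label{sect_main}

Let $\varphi\in C^1$ and $D\subset\T\times\R^n$. We say that $\varphi$ is \emph{realizable on $D$} if it satisfies (\ref{HJ}) at all points of $D$ for some Isaacs Hamiltonian $H$. A $C^1$ function from $\VI$ is realizable on every set.

\begin{Th}
Let $n\ge2$.
\begin{itemize}
\item[\rm(a)] Suppose that $C^M$ is not quasianalytic. Then there is $\varphi\in\VF\cap C^M$ which is not realizable on $\{t\}\times\R^n$ for any $t\in\T$. It can be chosen with compact support. If $n\ge3$, it can instead be chosen to be the value of a game with simple motions.
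\item[\rm(b)] Let $\varpi:(0,\infty)\to(0,\infty)$ be nondecreasing, with $\varpi(r)/r\to\infty$ as $r\to0$. Then there is $\varphi\in\VF\cap C^1$ which is not realizable on any nonempty open set, satisfies $|\nabla\varphi|\ge1$, and is such that $(\varphi_t,\nabla\varphi)$ has modulus of continuity $\varpi$.
\item[\rm(c)] Let $\varphi\in\VF$. Suppose that $\varphi$ is tame, or that $\varphi$ has locally Lipschitz first derivatives and $\nabla\varphi$ vanishes nowhere. Then $\varphi\in\VI$.
\end{itemize}
\end{Th}

\begin{coll}\label{c1}
$\VI=\VF$ if and only if $n=1$.
\end{coll}

\begin{coll}\label{c2}
Let $n\ge2$. Then $\VF\cap C^M\subset\VI$ if and only if $C^M$ is quasianalytic.
\end{coll}

All our examples rest on one condition. Denote by $\mathbb G(\varphi,D)$ the closure of the set of all $(t,x,a,s)$ such that $(t,x)\in D$ and $(a,s)$ is a positive multiple of $(\varphi_t,\nabla\varphi)(t,x)$.

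\begin{itemize}
\item[(W)] There exist $\delta>0$, numbers $\eps_k>0$, $\mu_k\in\R$, $R_k\to\infty$, and points
$$(t_k,x_k(\theta),a_k(\theta),s_k(\theta))\in\mathbb G(\varphi,D),\qquad\theta\in[0,R_k],$$
with $x_k,s_k$ uniformly bounded, such that for every fixed $\theta\ge0$, as $k\to\infty$,
\begin{align*}
x_k(\theta)-x_k(0)&=o(\eps_k),\\
s_k(\theta)-s_k(0)&=\eps_k\theta e_1+o(\eps_k),\\
a_k(0)-a_k(\theta)&=\eps_k(\mu_k\theta+\delta\sin\theta)+o(\eps_k).
\end{align*}
\end{itemize}

The functions for (a) are constructed in section \ref{sect_ex}. In section \ref{sect_W} we show that (W) excludes realizability. Section \ref{sect_wave} prepares (b), and sections \ref{sect_tame} and \ref{sect_game} prepare (c). The theorem and the corollaries are proved in section \ref{sect_proof}.

\section{Examples}\label{sect_ex}

In this section $C^M$ is not quasianalytic. In particular, $M_{j+1}/M_j\to\infty$. Put $\|g\|_M=\sup_\alpha\sup|\partial^\alpha g|/(|\alpha|!\,M_{|\alpha|})$.

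There is a smooth function $\beta\ge0$ with support in $(1,2)$ and integral $1$ such that
\begin{equation}\label{bump}
\forall\eta>0\ \ \exists C_\eta\ \ \forall j:\qquad|\beta^{(j)}|\le C_\eta\,\eta^j j!\,M_j .
\end{equation}
To obtain it, convolve normalized indicators of intervals of lengths $l_j$, where $\sum l_j<1$ and $jl_jM_j/M_{j-1}\to\infty$ (see \cite[Theorem 1.3.5]{Hor}). The function $\psi(r)=-\int_r^\infty\beta$ also satisfies (\ref{bump}). It is nondecreasing, equals $-1$ for $r\le1$, and equals $0$ for $r\ge2$.

If $g$ is real-analytic near a compact set, then $\psi\circ g$ has finite norm $\|\cdot\|_M$ on this set. Indeed, to compute a derivative of order $j$ at a point we may replace $\psi$ by its Taylor polynomial of degree $j$. The Cauchy inequalities then bound this derivative by
$$C_\eta\, j!\,R^{-j}\sum_{i\le j}(\eta A)^iM_i,$$
where $A,R>0$ depend only on $g$ and the compact set. Take $\eta A=R/2$. The sequence $(R/2)^iM_i$ is eventually increasing, so the bound is at most $Cj!\,(j+1)2^{-j}M_j$.

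\medskip
\textit{First example ($n\ge2$).}

The example is a sum of small bumps. Their level sets are nearly spherical and carry fast travelling waves.

Let $m\ge8$. For $s\in\R^n$ put
$$g_m(t,s)=m^{-4}\cos(ms_1-m^3t),\qquad
H_m(t,s)=\frac{|s|}{m}\sin\Bigl(\frac{ms_1}{|s|}-m^3t\Bigr),$$
with $H_m(t,0)=0$. Then $|H_m|\le|s|/m$, and $H_m$ is $2$-Lipschitz in $s$. Also $H_m=\partial_tg_m$ for $|s|=1$.

Let $|y|>1/(2m)$. The map $\nabla_sg_m(t,\cdot)$ is bounded by $m^{-3}$ and is $m^{-2}$-Lipschitz. Hence $|y-\nabla_sg_m|\ge1/(4m)$, and the right-hand side of the equation
\begin{equation}\label{fix}
s=\frac{y-\nabla_sg_m(t,s)}{|y-\nabla_sg_m(t,s)|}
\end{equation}
is Lipschitz in $s$ with constant $4/m\le1/2$. So (\ref{fix}) has a unique solution $s=s(t,y)$. It is real-analytic by the implicit function theorem, and periodic in $t$. Put
$$d(t,y)=\sca{s(t,y)}{y}-g_m(t,s(t,y)).$$
The vector $y-\nabla_sg_m$ is parallel to $s$, while the derivatives of the unit vector $s$ are orthogonal to $s$. Therefore
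\begin{equation}\label{d}
\nabla d=s,\qquad d_t=-H_m(t,s).
\end{equation}
Since $\sca sy=|y-\nabla_sg_m|+\sca{s}{\nabla_sg_m}$, we also have $\bigl|d-|y|\bigr|\le3m^{-3}$.

Put $\varphi_m(t,y)=\psi(m\,d(t,y))$ for $|y|>1/(2m)$, and $\varphi_m=-1$ otherwise. Then $\varphi_m=-1$ for $|y|\le3/(4m)$ and $\varphi_m=0$ for $|y|\ge3/m$. Hence $\varphi_m$ is smooth and $\|\varphi_m\|_M<\infty$. Since $\psi'\ge0$, formulas (\ref{d}) give $\partial_t\varphi_m+H_m(t,\nabla\varphi_m)=0$ everywhere.

Now let $m_k=8^k$ and $c_k=10e_1/m_k$, $k\ge1$. The balls $|x-c_k|\le4/m_k$ are disjoint. Let $\chi_k(x)=\min\{1,\max\{0,4-m_k|x-c_k|\}\}$, and put
$$\varphi^1(t,x)=\sum_{k=1}^\infty\frac{\varphi_{m_k}(t,x-c_k)}{2^k\|\varphi_{m_k}\|_M},\qquad
H(t,x,s)=\sum_{k=1}^\infty\chi_k(x)H_{m_k}(t,s).$$
We have $\|\varphi^1\|_M\le1$, and $\varphi^1=0$ for $|x|\ge2$. The second series converges uniformly for bounded $s$. Its sum is $2$-Lipschitz in $s$ and $2|s|$-Lipschitz in $x$, so $H$ satisfies H1--H3. Termwise differentiation shows that $\varphi^1$ solves (\ref{HJ}). Thus $\varphi^1\in\VF\cap C^M$.

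Fix $t$. Let us check (W) for $D=\{t\}\times\R^n$. Choose $r\in(1,2)$ with $\psi'(r)>0$. Write $m=m_k$, and let $\alpha_k\in[0,2\pi)$ be congruent to $m^3t$ modulo $2\pi$. For $0\le p\le1$ denote
$$\nu(p)=pe_1+\sqrt{1-p^2}\,e_2 .$$
For $\theta\in[0,m/8]$ put
$$s_k(\theta)=\nu\Bigl(\frac{\alpha_k+\theta}{m}\Bigr),\qquad
x_k(\theta)=c_k+\frac rm s_k(\theta)+\nabla_sg_m(t,s_k(\theta)),\qquad
a_k(\theta)=-\frac{\sin\theta}{m}.$$
For $y=x_k(\theta)-c_k$ the solution of (\ref{fix}) is $s_k(\theta)$, and $m\,d(t,y)=r+O(m^{-2})$. So $\psi'(md)>0$ for large $k$. By (\ref{d}), the point $(t,x_k(\theta),a_k(\theta),s_k(\theta))$ then belongs to $\mathbb G(\varphi^1,D)$. For fixed $\theta$ we have
$$s_k(\theta)-s_k(0)=\theta e_1/m+O(m^{-2}),\qquad x_k(\theta)-x_k(0)=O(m^{-2}).$$
Hence (W) holds with $\eps_k=1/m_k$, $\mu_k=0$, $\delta=1$.

\medskip
\textit{Second example ($n\ge3$, simple motions).}

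Put $\gamma(p)=8^{-k}\sin(8^kp)$ for $p\in[2^{-k}\pi,2^{1-k}\pi]$, $k\ge3$, and $\gamma(p)=0$ for all other $p$. This function is $1$-Lipschitz. Let $\bar s=(s_1,s_2)$ and $H(s)=|\bar s|\,\gamma(s_1/|\bar s|)$, with $H(s)=0$ if $\bar s=0$. Then $H$ is Lipschitz and positively homogeneous.

Let $\{p_l\}_{l\ge1}$ be dense in $[0,1]$, and let $\beta_l(z)=\beta(2^lz)$. By (\ref{bump}), $\|\beta_l\|_M<\infty$. Put
$$\varphi^2(t,x)=\sum_{l=1}^\infty\frac{\beta_l(x_3)}{2^l\|\beta_l\|_M}\bigl(\sca{\nu(p_l)}{x}-t\gamma(p_l)\bigr).$$
This is a linear function of $(t,x_1,x_2)$ whose coefficients are functions of $x_3$ with norm $\|\cdot\|_M$ at most $1$. So $\varphi^2\in C^M\cap\mathrm{Lip}_B$. The functions $\beta_l$ are nonnegative and have disjoint supports, and $H$ does not depend on $s_3$. Hence $\varphi^2$ solves (\ref{HJ}), and it is the value of a game with simple motions.

Fix $t$ and let $D=\{t\}\times\R^n$. If $z_l$ is a maximum point of $\beta_l$, then $\beta_l'(z_l)=0$, and so $(t,z_le_3,-\gamma(p_l),\nu(p_l))\in\mathbb G(\varphi^2,D)$. Since $z_l\to0$, the point $(t,0,-\gamma(p),\nu(p))$ belongs to $\mathbb G(\varphi^2,D)$ for every $p\in[0,1]$. Taking $p=2^{-k}\pi+8^{-k}\theta$, $\theta\in[0,4^k\pi]$, we obtain (W) with $\eps_k=8^{-k}$, $\mu_k=0$, $\delta=1$.

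\section{A Restriction Imposed by the Isaacs Condition}\label{sect_W}

Gorokhovik and Trafimovich \cite{GT} proved that every Lipschitz positively homogeneous function is both the inf-sup and the sup-inf of one family of linear functions. Their index sets carry no topology. For compact index sets and continuous data, the envelope theorem of Milgrom and Segal \cite[Theorem 5]{MS} shows that the saddle value is directionally differentiable. This does not detect the first example, whose Hamiltonian is smooth in $s\ne0$ at every position. We use inequality (\ref{env}) below, which is the standard starting point of envelope theorems, along a sequence of positions.

\begin{Lm}\label{lm_W}
If $\varphi\in C^1$ satisfies {\rm(W)} on $D$, then $\varphi$ is not realizable on $D$.
\end{Lm}

\begin{proof}
Suppose that $\varphi$ satisfies (\ref{HJ}) on $D$ with an Isaacs Hamiltonian $H$ generated by $f$. By H1 we have $a+H(t,x,s)=0$ on $\mathbb G(\varphi,D)$. Put
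$$\gamma_k(\theta)=\eps_k^{-1}\bigl[H(t_k,x_k(0),s_k(0)+\eps_k\theta e_1)-H(t_k,x_k(0),s_k(0))\bigr].$$
By H2, H3 and (W), we have $\gamma_k(\theta)=\mu_k\theta+\delta\sin\theta+o(1)$ for each $\theta\ge0$. By H2 the numbers $\gamma_k(1)$ are bounded, and hence so are the $\mu_k$. Passing to a subsequence, we may assume that $(t_k,x_k(0))\to(t_*,x_*)$ and
$$\gamma_k(\theta)\to\gamma(\theta)=\mu\theta+\delta\sin\theta.$$

At a fixed position, let $(u,v)$ be a saddle point of $\sca sf$, and let $(u',v')$ be a saddle point of $\sca{s'}f$. Then $\sca{s}{f(u,v')}\le H(s)\le\sca{s}{f(u',v)}$ and $\sca{s'}{f(u',v)}\le H(s')\le\sca{s'}{f(u,v')}$. Therefore
\begin{equation}\label{env}
\sca{s'-s}{f(u',v)}\le H(s')-H(s)\le\sca{s'-s}{f(u,v')}.
\end{equation}

Let $\Theta$ be the set of the numbers $\theta_{ij}=2\pi i+1/j$, $i,j\in\mathbb N$. For $\theta\in\Theta$ choose a saddle point at the position $(t_k,x_k(0))$ for the vector $s_k(0)+\eps_k\theta e_1$. By a diagonal argument we may assume that for every $\theta\in\Theta$ these points converge as $k\to\infty$. Denote the limit by $(u(\theta),v(\theta))$, and put $F(u,v)=\sca{e_1}{f(t_*,x_*,u,v)}$. From (\ref{env}) we get, for $\theta<\theta'$ in $\Theta$,
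\begin{equation}\label{slope}
F(u(\theta'),v(\theta))\le\frac{\gamma(\theta')-\gamma(\theta)}{\theta'-\theta}\le F(u(\theta),v(\theta')).
\end{equation}
Along a subsequence of the indices $j$, the points $(u(\theta_{ij}),v(\theta_{ij}))$ converge to some $(u_i,v_i)$ for every $i$.

Let both $\theta$ and $\theta'$ in (\ref{slope}) tend to $2\pi i$ along this subsequence. We obtain
$$F(u_i,v_i)=\gamma'(2\pi i)=\mu+\delta.$$
Now let $\theta\to2\pi i$ and $\theta'\to2\pi l$, where $i<l$. We obtain $F(u_l,v_i)\le\mu$. Hence a limit point $(u,v)$ of the sequence $(u_i,v_i)$ satisfies both $F(u,v)=\mu+\delta$ and $F(u,v)\le\mu$. This is a contradiction.
\end{proof}

\section{Insertion of a Wave into a Solution}\label{sect_wave}

The function in (b) is obtained by adding faster and faster oscillations, an idea going back to Nash \cite{Nash}. Here the Hamiltonian has to be corrected at every step, and its Lipschitz constants have to remain bounded.

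In this section $z$ and $p$ are scalars. A pair of smooth functions $w(t,z)$, $h(t,z,p)$, $t\in\T$, $z,p\in\R$, is called \emph{admissible} if $h_p$ is bounded and
$$w_t+h(t,z,w_z)=0 .$$
For a function $g(t,z)$ put $Dg=(g_t,g_z)$ and
$$\|g\|_\varpi=\sup|g|+\sup|Dg|+\sup_{\zeta\ne\zeta'}\frac{|Dg(\zeta)-Dg(\zeta')|}{\varpi(|\zeta-\zeta'|)}.$$
Since $\varpi(r)/r\to\infty$ as $r\to0$, the following holds.
\begin{itemize}
\item[$(*)$] If $g\to0$ in $C^1$ and the second derivatives of $g$ stay bounded, then $\|g\|_\varpi\to0$.
\end{itemize}

Let $O\subset\To\times\R$ be open and nonempty. We say that $w$ has an \emph{$(N,\delta)$-wave in $O$} if there exist $t,z,\mu$ and $0<\lambda<\eps/N$ such that for all $\theta\in[0,N]$ we have $(t,z+\lambda\theta)\in O$ and
\begin{equation}\label{wave}
\begin{gathered}
|w_z(t,z+\lambda\theta)-w_z(t,z)-\eps\theta|<\eps/N,\\
|w_t(t,z)-w_t(t,z+\lambda\theta)-\eps(\mu\theta+\delta\sin\theta)|<\eps/N .
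\end{gathered}
\end{equation}
This property is preserved by perturbations of $w$ which are small enough in $C^1$.

\begin{Lm}\label{lm_wave}
Let $(w,h)$ be admissible, $N\in\mathbb N$, $\delta\in(0,1]$, $\eta>0$. Then there is an admissible pair $(\tilde w,\tilde h)$ such that $\tilde w$ has an $(N,\delta)$-wave in $O$ and
$$\|\tilde w-w\|_\varpi\le\eta,\qquad|\tilde h-h|+|\tilde h_z-h_z|\le\eta,\qquad|\tilde h_p-h_p|\le3\delta\,\mathbf 1_O(t,z).$$
\end{Lm}

\begin{proof}
After a translation we may assume that $(0,0)\in O$. Put $\kappa=2N$. We make two perturbations, each within the tolerance $\eta/2$.

\emph{First stage: we make $w_{zz}(0,0)=\kappa$ without changing $h_p$.} Let $\xi$ solve
$$\dot\xi=h_p(t,\xi,w_z(t,\xi)),\qquad\xi(0)=0.$$
The solution exists on the whole time interval because $h_p$ is bounded. Take a smooth function $\Gamma$ with compact support and $\Gamma''(0)=\kappa-w_{zz}(0,0)$. Put
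$$g(t,z)=\rho^2\,\Gamma\bigl((z-\xi(t))/\rho\bigr).$$
Since $g_t=-\dot\xi g_z$, the residual $r(t,z)=(w+g)_t+h(t,z,w_z+g_z)$ equals $g_zq$, where
$$q=\int_0^1h_p(t,z,w_z+\tau g_z)\,d\tau-\dot\xi(t).$$
Let $\rho\to0$. On the support of $g$ we have $z-\xi(t)=O(\rho)$, $g_z=O(\rho)$ and $g_{zz}=O(1)$. Hence $q=O(\rho)$ and $q_z=O(1)$ there. Therefore $r$ and $r_z$ are $O(\rho)$. By $(*)$, $\|g\|_\varpi\to0$. For small $\rho$ we replace $(w,h)$ by the admissible pair $(w+g,h-r)$.

\emph{Second stage: we add the wave.} Put $p_*=w_z(0,0)$. Choose a closed rectangle $I\times J\subset O$ centred at the origin and a closed interval $\Delta$ centred at $p_*$ such that $w_{zz}\ge3\kappa/4$ on $I\times J$, and $\Delta$ lies in the interior of $w_z(t,J)$ for all $t\in I$.

Take a smooth function $b(p)\in[0,1]$ which is supported in the interior of $\Delta$ and equals $1$ near $p_*$. Take a smooth function $\chi(t,z)\in[0,1]$ which is supported in the interior of $I\times J$ and equals $1$ near the origin. We choose its support so small that $b=1$ in a neighbourhood of $w_z(\mathrm{supp}\,\chi)$. Fix $\Omega>\max\{8,N\}$ with $\kappa\sup|h_p|/\Omega<\eta/4$. Put
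$$g(t,z)=-\frac{\delta\kappa\lambda^2}{\Omega}\,\chi(t,z)\cos\frac{z-\Omega t}{\lambda},\qquad\tilde w=w+g,$$
and let $\lambda\to0$. Then $g$ and $Dg$ are $O(\lambda)$, the second derivatives of $g$ are bounded, and $|g_{zz}|\le\kappa/\Omega+O(\lambda)$. By $(*)$, $\|g\|_\varpi\to0$.

For small $\lambda$ we have $\tilde w_{zz}\ge\kappa/2$ on $I\times J$. Hence the equation $\tilde w_z(t,Z)=p$ defines a smooth function $Z:I\times\Delta\to J$ with $|Z_p|\le2/\kappa$. Put
$$h^1(t,z,p)=\delta\kappa\lambda\,\chi(t,z)\,b(p)\sin\frac{Z(t,p)-\Omega t}{\lambda},$$
extended by zero. Then $h^1$ and $h^1_z$ are $O(\lambda)$, and $|h^1_p|\le(2\delta+O(\lambda))\mathbf 1_O$.

For small $\lambda$ we have $b(\tilde w_z)=1$ and $Z(t,\tilde w_z)=z$ on the support of $\chi$. So $h^1(t,z,\tilde w_z)$ cancels the leading term of $g_t$. The residual $r=\tilde w_t+(h+h^1)(t,z,\tilde w_z)$ therefore equals
$$r=h(t,z,w_z+g_z)-h(t,z,w_z)-\frac{\delta\kappa\lambda^2}{\Omega}\,\chi_t\cos\frac{z-\Omega t}{\lambda}.$$
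Hence $r=O(\lambda)$ and $|r_z|\le\sup|h_p|\,|g_{zz}|+O(\lambda)\le\eta/4+O(\lambda)$. Put $\tilde h=h+h^1-r$. For small $\lambda$ the pair $(\tilde w,\tilde h)$ is admissible and satisfies the required estimates.

Finally, put $\eps=\kappa\lambda$ and $\mu=-w_{tz}(0,0)/\kappa$. Uniformly in $\theta\in[0,N]$,
$$\frac{\tilde w_z(0,\lambda\theta)-\tilde w_z(0,0)}{\eps}\to\theta+\frac\delta\Omega\sin\theta,\qquad
\frac{\tilde w_t(0,0)-\tilde w_t(0,\lambda\theta)}{\eps}\to\mu\theta+\delta\sin\theta .$$
Since $\delta/\Omega<1/N$ and $\lambda=\eps/(2N)$, the function $\tilde w$ has an $(N,\delta)$-wave in $O$ for small $\lambda$.
\end{proof}

\section{Hamiltonians of Tame Values}\label{sect_tame}

In this section an o-minimal expansion of the real field is fixed. We use its basic properties \cite{vdD}: closure under first-order definitions, definable choice, and $C^1$ cell decomposition. In particular, a definable function of one variable is piecewise $C^1$ and monotone, and the number of pieces is bounded in definable families. McShane's formula \cite{McS} extends a definable Lipschitz function to the whole space, preserving definability and the Lipschitz constant.

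The first lemma is a definable version of the extension of the Hamiltonian in \cite[Lemma 1]{Av}.

\begin{Lm}\label{lm_def}
Let $\varphi$ be a minimax solution for a function $H^0$ satisfying {\rm H1--H3}. Let $B$ be an open cube such that $\varphi$ is definable on $\T\times B$. Let $L$ be the constant in {\rm H3}, and let $K=\Upsilon(1+\sup_B|x|)$. Then there is a continuous definable function $G:\T\times\R^n\times\R^n\to[-K,K]$ such that
$$|G(t,x,s)-G(t,x',s')|\le L|x-x'|+K|s-s'|,$$
and {\rm(\ref{mm})} holds on $\To\times B$ for $H(t,x,s)=|s|\,G(t,x,s/|s|)$, $H(t,x,0)=0$.
\end{Lm}

\begin{proof}
Let $Z^\pm$ be the set of all $(t,x,a,s)$ such that $t\in\To$, $x\in B$, $|s|=1$, and a positive multiple of $(a,s)$ lies in $D^\pm\varphi(t,x)$. These sets are definable. We have $-a\le H^0\le K$ on $Z^+$, and $-a\ge H^0\ge-K$ on $Z^-$. For $(t,x,a,s)\in Z^-$ and $(t',x',a',s')\in Z^+$ it follows that
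$$a-a'-L|x-x'|-K|s-s'|\le H^0(t',x,s)-H^0(t,x,s).$$
Let $\omega_0(r)$ be the supremum of zero and of all the left-hand sides with $|t-t'|\le r$. This function is definable, nondecreasing and at most $2K$, and it tends to $\omega_0(0)=0$ as $r\to0$. So it is continuous on some interval $[0,r_0]$, $r_0>0$. The function $\omega(r)=\omega_0(\min\{r,r_0\})+2Kr/r_0$ is then definable and uniformly continuous, $\omega\ge\omega_0$, and $\omega(0)=0$. Put
$$G(t,x,s)=\max\Bigl\{-K,\ \sup_{(t',x',a',s')\in Z^+}\bigl[-a'-\omega(|t-t'|)-L|x-x'|-K|s-s'|\bigr]\Bigr\}.$$
This function has the stated regularity. We have $G\ge-a$ on $Z^+$ by construction, and $G\le-a$ on $Z^-$ by the choice of $\omega$. This gives (\ref{mm}) for $s\ne0$. For $s=0$ these inequalities are the same for $H$ and $H^0$.
\end{proof}

\begin{Lm}\label{lm_time}
Let $Y$ be a compact box with nonempty interior. Let $G:\T\times Y\to\R$ be continuous, definable, and $L$-Lipschitz in $y$. Then there is a continuous, strictly increasing, definable function $\tau$ such that $|G(t,y)-G(t',y)|\le|\tau(t)-\tau(t')|$ for all $t,t',y$.
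\end{Lm}

\begin{proof}
Let $W$ be an open dense definable subset of the interior of $\T\times Y$ on which $G$ is $C^1$. Its section $W_t$ is nonempty for all but finitely many $t$. For a definable curve $y(t)\in W_t$ the chain rule gives, outside a finite set,
$$|G_t(t,y(t))|\le q(t):=\Bigl|\frac d{dt}G(t,y(t))\Bigr|+L\sum_i|\dot y_i(t)| .$$
The functions $G(t,y(t))$ and $y_i(t)$ are bounded and piecewise monotone. Hence $\int q\,dt$ is finite, and it is bounded over any definable family of curves.

Put $\ell(t)=\sup_{y\in W_t}|G_t(t,y)|$. Suppose that $\ell=\infty$ on an interval. Then definable choice gives a definable family of curves $y^R$, $R>0$, with $|G_t(t,y^R(t))|\ge R$ on this interval. This contradicts the bound on $\int q\,dt$. Thus $\ell$ is finite outside a finite set.

Choose a definable curve with $|G_t(t,y(t))|\ge\ell(t)-1$ outside a finite set, and put $\tau(t)=\int_{t_0}^t(1+q)$. On each of finitely many intervals $\tau$ is a linear combination of $1$, $t$, $G(t,y(t))$ and the $y_i(t)$. So $\tau$ is definable. For all $y$ in a dense subset of $Y$, the segment $\T\times\{y\}$ lies in $W$ except for finitely many points. For these $y$ the claim follows by integrating $|G_t|\le\dot\tau$. For the other $y$ it follows by continuity.
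\end{proof}

Let $Z$ be a set. A map $c:Z\times Z\to\R^d$ is a \emph{step kernel} if there is a finite partition $Z=\bigcup Z_i$ such that $c$ is constant on each $Z_i\times Z_j$. A uniform limit of step kernels is called a \emph{compact kernel}. For $F:\R^d\to\R$ denote by $[F]\in[0,\infty]$ the infimum of $\sup|c|$ over the compact kernels $c$ on $\R^d$ such that
$$F(y')-F(y)\le\sca{c(y,y')}{y'-y}\qquad\forall y,y'\in\R^d .$$
The following rules hold.
\begin{itemize}
\item[(i)] $[\sca p\cdot+\mathrm{const}]\le|p|$, and $[\lambda F]=|\lambda|[F]$ for $\lambda\ne0$. For $-F$ use the kernel $-c(y',y)$.
\item[(ii)] If $F(y')-F(y)=\sum_i(F_i(y')-F_i(y))$ for all $y,y'$, the sum being finite or countable, then $[F]\le\sum_i[F_i]$. Add the kernels.
\item[(iii)] For a finite family, $[\min_iF_i]\le\max_i[F_i]$. Use the kernel $c_{i(y)}(y,y')$, where $i(y)$ is an index minimizing $F_i(y)$. By (i), the same bound holds for $\max_iF_i$.
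\item[(iv)] $[F\circ\pi]\le[F]$ if $\pi$ is a linear map of norm at most $1$. Use the kernel $\pi^{\top}c(\pi y,\pi y')$.
\end{itemize}

We need the Lipschitz cell decomposition of Kurdyka and Parusi\'nski (\cite[Proposition 1.4]{KP}; see also \cite{Paw} and \cite[Section 2]{PR}). \emph{There is a constant $R=R(d)\ge1$ with the following property. Given finitely many definable subsets of $\R^d$, there are finitely many disjoint open definable sets $U$ with dense union, each contained in or disjoint from every given subset, such that in suitable orthonormal coordinates (depending on $U$)
\begin{equation}\label{cell}
U=\{y:\ \xi_k^-(y_1,\dots,y_{k-1})<y_k<\xi_k^+(y_1,\dots,y_{k-1}),\ k=1,\dots,d\}.
\end{equation}
Here $\xi^-_k<\xi^+_k$ are defined on the set given by the first $k-1$ pairs of inequalities, and each of them is either definable and $R$-Lipschitz or identically infinite. Any two points $y,y'\in U$ are joined in $U$ by a path of length at most $R|y-y'|$.}

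The next proof imitates the max-min representation of piecewise linear functions \cite{Ov}.

\begin{Lm}\label{lm_kernel}
For every $d$ there is $C_d$ such that $[F]\le C_dL$ for every definable $L$-Lipschitz function $F:\R^d\to\R$.
\end{Lm}

\begin{proof}
We use induction on $d$; the case $d=0$ is trivial. Let $F$ be definable and $1$-Lipschitz. It suffices to find a definable $F_1$ such that $F-F_1$ is $\frac12$-Lipschitz and $[F_1]\le C$, where $C$ depends only on $d$. Indeed, we can then repeat the step for $F-F_1$, and so on, and rule (ii) gives $[F]\le2C$.

Put $\eta=1/(2R(3+2R))$. The function $F$ is $C^1$ on an open dense definable set. Cover the closed unit ball by finitely many balls of diameter $\eta$. Apply the cell decomposition to this open set, to the preimages of the balls under $\nabla F$, and to a hyperplane. We obtain cells $U_1,\dots,U_m$, none of them equal to $\R^d$. For each cell $U$ there is $p$ with $|p|\le1$ and $|\nabla F-p|\le\eta$ on $U$.

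Fix such a cell and write it in the form (\ref{cell}). Extend the finite functions $\xi_k^\pm$ to $\R^{k-1}$ by McShane's formula. Let $\{\rho_j\}$ be the list of the finite functions among $y_k-\xi_k^-$ and $\xi_k^+-y_k$. Then $U=\{\min_j\rho_j>0\}$. Put $\rho=\max\{0,\max_j(-\rho_j)\}$. We have $\rho=0$ on $\overline U$, and
\begin{equation}\label{dist}
\dist(y,U)\le A\rho(y),\qquad A=A(d).
\end{equation}
To see this, let $y_k'$ be, successively for $k=1,\dots,d$, the point nearest to $y_k$ in the closed interval with endpoints $\xi_k^\pm(y_1',\dots,y'_{k-1})$. Then $y'\in\overline U$ and $|y_k-y_k'|\le\rho(y)+R\sum_{i<k}|y_i-y_i'|$, which gives (\ref{dist}).

The function $F-\sca p\cdot$ is $R\eta$-Lipschitz on $U$. Let $E$ be its McShane extension from $U$ to $\R^d$. If $\rho_j$ corresponds to $\xi_k^\pm$, let $\pi_j$ be the map which replaces $y_k$ by $\xi_k^\pm(y_1,\dots,y_{k-1})$. Then $|y-\pi_j(y)|=|\rho_j(y)|$, and both $\pi_j$ and $\rho_j$ are $(1+R)$-Lipschitz. Put
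$$e=\min_j\,(E\circ\pi_j+R\eta\rho_j),\qquad g=\sca p\cdot+e+(4A+2)\rho .$$
The functions $E\circ\pi_j$ and $\xi_k^\pm$ depend on at most $d-1$ coordinates. So the induction hypothesis and rules (i)--(iv) give $[g]\le C$, with $C$ depending only on $d$.

Since $|E\circ\pi_j-E|\le R\eta|\rho_j|$, we have $e\ge E-2\rho$ everywhere and $e=E$ on $\partial U$. The function $e-E$ is Lipschitz with constant $R(3+2R)\eta=\frac12$, and it equals $g-F$ on $\overline U$. Thus $g-F$ is $\frac12$-Lipschitz on $\overline U$ and vanishes on $\partial U$. Further, the function $\sca p\cdot+E-F$ is $3$-Lipschitz and vanishes on $U$. By (\ref{dist}), on the whole space
$$g-F\ge-3\,\dist(\cdot,U)-2\rho+(4A+2)\rho\ge\dist(\cdot,U).$$

Let $g_i$ be the function constructed for $U_i$, and put $F_1=\min_ig_i$. By (iii), $[F_1]\le C$. If $y\in\overline{U_i}$ and $l\ne i$, then
$$g_i(y)-F(y)\le\tfrac12\dist(y,\partial U_i)\le\dist(y,U_l)\le g_l(y)-F(y).$$
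Hence $F_1=g_i$ on $\overline{U_i}$. So $F-F_1$ is $\frac12$-Lipschitz on each $\overline{U_i}$ and vanishes outside $\bigcup_iU_i$. Therefore it is $\frac12$-Lipschitz on $\R^d$.
\end{proof}

\section{Construction of an Isaacs Game from a Kernel}\label{sect_game}

The following lemma takes the place of formula (\ref{ES}). As in \cite{GT}, the velocity for a pair of controls is chosen to satisfy one inequality for each player. The compact kernel allows us to make this choice continuous.

\begin{Lm}\label{lm_game}
Let $B\subset\R^n$ be bounded. Let $Z$ be the set of triples $u=(t_u,x_u,s_u)$ with $t_u\in\T$, $x_u\in B$, $|s_u|=1$. Suppose that $G:Z\to[-K,K]$ satisfies
\begin{equation}\label{ker}
G(v)-G(u)\le\sca{c(u,v)}{s_v-s_u}+L\bigl(|\tau(t_v)-\tau(t_u)|+|x_v-x_u|\bigr)
\end{equation}
for all $u,v\in Z$, where $\tau$ is continuous and $c$ is a compact kernel with $|c|\le K$. Then there are a compact metric space $P$ and a continuous function $f:\T\times\R^n\times P\times P\to\R^n$, Lipschitz in $x$, such that $|f|\le13K$ and $H^{(-)}=H^{(+)}=G$ on $Z$.
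\end{Lm}

\begin{proof}
Let $c$ be the uniform limit of step kernels $c_m$. Let $i_m(u)$ be the number of the class containing $u$ in the partition for $c_m$. The map
$$u\mapsto(u,G(u),i_1(u),i_2(u),\dots)$$
embeds $Z$ in the product of a closed ball and countably many finite sets. Let $P$ be the closure of the image. Then $P$ is a compact metrizable space in which $Z$ is dense. The functions $t_u,x_u,s_u,G(u)$ extend continuously to $P$. The kernels $c_m$, and hence $c$, extend continuously to $P\times P$. Inequality (\ref{ker}) remains valid.

For $u,v\in P$ put $\omega=\sca{s_u}{s_v}$ and
\begin{gather*}
\mu=\min\bigl\{4K,\ L(|\tau(t)-\tau(t_u)|+|x-x_u|)\bigr\},\\
f_0=K(s_v-s_u),\qquad
f_1=c(u,v)+\frac{G(u)-\sca{c(u,v)}{s_u}+\mu}{1+\omega}\,(s_u+s_v).
\end{gather*}
We use $f_0$ for $\omega\le0$ and $f_1$ for $\omega\ge-1/2$. In the latter case $|s_u+s_v|\le2(1+\omega)$, so $|f_1|\le13K$. Let us show that each of the two functions satisfies, in its range of $\omega$,
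\begin{equation}\label{two}
\sca{s_u}{f_i(t_u,x_u,u,v)}\le G(u),\qquad\sca{s_v}{f_i(t_v,x_v,u,v)}\ge G(v).
\end{equation}
For $\omega\le0$ we have $\sca{s_u}{f_0}\le-K$ and $\sca{s_v}{f_0}\ge K$, which suffices. For $f_1$ we have
$$\sca{s_u}{f_1}=G(u)+\mu,\qquad\sca{s_v}{f_1}=G(u)+\sca{c(u,v)}{s_v-s_u}+\mu .$$
At $(t_u,x_u)$ we have $\mu=0$, and the first inequality follows. At $(t_v,x_v)$ the second inequality is (\ref{ker}) if $\mu<4K$. If $\mu=4K$, then $\sca{s_v}{f_1}\ge K\ge G(v)$.

Put $f=\zeta f_1+(1-\zeta)f_0$, where $\zeta=\min\{1,\max\{0,1+2\omega\}\}$. This function is continuous, Lipschitz in $x$, bounded by $13K$, and satisfies (\ref{two}). Let $(t,x,s)\in Z$. The choice $u=(t,x,s)$ gives $H^{(+)}(t,x,s)\le G(t,x,s)$. The choice $v=(t,x,s)$ gives $H^{(-)}(t,x,s)\ge G(t,x,s)$. Since $H^{(-)}\le H^{(+)}$, the lemma follows.
\end{proof}

\section{Proof of the Main Result}\label{sect_proof}

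We now prove the statements of section \ref{sect_main}.

\begin{proof}[Proof of the Theorem, part {\rm(a)}]
The functions $\varphi^1$ and $\varphi^2$ of section \ref{sect_ex} belong to $\VF\cap C^M$ and satisfy (W) on $\{t\}\times\R^n$ for every $t$. The first has compact support, and the second is the value of a game with simple motions. It remains to apply lemma \ref{lm_W}.
\end{proof}

\begin{proof}[Proof of the Theorem, part {\rm(b)}]
Let $\{O_j\}_{j\ge1}$ be a base of nonempty bounded open sets in $\To\times\R$. For each $j$ choose pairwise disjoint nonempty open sets $O_{j,N}\subset O_j$, $N\in\mathbb N$. Arrange the pairs $(j,N)$ in a sequence.

Start from the admissible pair $w=0$, $h=0$. At the $i$-th step take the $i$-th pair $(j,N)$, and apply lemma \ref{lm_wave} with this $N$, $O=O_{j,N}$, $\delta=2^{-j}$ and $\eta=\eta_i\le2^{-i-1}$. Each wave is stable under small $C^1$ perturbations. So we can choose the $\eta_i$ successively so small that every wave already constructed is preserved in the limit.

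The functions $w$ converge in the norm $\|\cdot\|_\varpi$, and the functions $h$ converge uniformly. Denote the limits again by $w$ and $h$. Then $\|w\|_\varpi\le1/2$ and $w_t+h(t,z,w_z)=0$. The function $h$ is continuous, bounded by $1/2$, and $\frac12$-Lipschitz in $z$. It is $3$-Lipschitz in $p$, because
$$\sum_{j}\sum_N3\cdot2^{-j}\,\mathbf 1_{O_{j,N}}\le3 .$$

Let $b$ be a Lipschitz function equal to $1$ on $[-\frac12,\frac12]$ and to $0$ outside $[-1,1]$. Put
$$\varphi(t,x)=x_2+w(t,x_1),\qquad
H(t,x,s)=\begin{cases}s_2\,b(s_1/s_2)\,h(t,x_1,s_1/s_2),&s_2>0,\\0,&s_2\le0.\end{cases}$$
Then $H$ satisfies H1--H3 and $\varphi$ solves (\ref{HJ}). So $\varphi\in\VF$. Also $|\nabla\varphi|\ge1$, and $(\varphi_t,\nabla\varphi)$ has modulus of continuity $\varpi$.

A nonempty open set $D$ contains $O_j\times\{\bar x\}$ for some $j$ and some $\bar x\in\R^{n-1}$. For every $N$ the function $w$ has an $(N,2^{-j})$-wave in $O_j$. Using its parameters $t,z,\lambda,\eps,\mu$, put for $\theta\in[0,N]$
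$$x_N(\theta)=(z+\lambda\theta,\bar x),\qquad(a_N(\theta),s_N(\theta))=(\varphi_t,\nabla\varphi)(t,x_N(\theta)).$$
By (\ref{wave}) and the inequality $\lambda<\eps/N$, condition (W) holds with $\delta=2^{-j}$. By lemma \ref{lm_W}, $\varphi$ is not realizable on $D$.
\end{proof}

\begin{proof}[Proof of the Theorem, part {\rm(c)}]
The function $\varphi$ is a minimax solution for some $H^0$ satisfying H1--H3.

Suppose first that its derivatives are locally Lipschitz and $\nabla\varphi\ne0$. Then $|\varphi_t|\le\Upsilon(1+|x|)|\nabla\varphi|$. Hence $f=-\varphi_t\nabla\varphi/|\nabla\varphi|^2$ satisfies F1--F3. It does not depend on the controls, and $\varphi_t+\sca{\nabla\varphi}{f}=0$. So $\varphi\in\VI$.

Now let $\varphi$ be tame. Take a locally finite cover of $\R^n$ by open cubes $B_j$ of diameter $1$, and a smooth partition of unity $\{\chi_j\}$ subordinate to it. Fix $j$. Let $G,K,L$ be given by lemma \ref{lm_def} for $B=B_j$, and let $H_j$ be the corresponding Hamiltonian. Let $\tau$ be given by lemma \ref{lm_time} for $Y=\overline{B_j}\times[-1,1]^n$. The formula
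$$F\bigl(\tau(t)/K,\ Lx/K,\ s\bigr)=G(t,x,s)$$
defines a definable $2K$-Lipschitz function on a box in $\R^{2n+1}$. Extend it by McShane's formula. By lemma \ref{lm_kernel}, it has a compact kernel bounded by $CK$, where $C=2C_{2n+1}+1$.

The last $n$ components of this kernel satisfy (\ref{ker}), with a new constant in place of $L$. Apply lemma \ref{lm_game} with $CK$ in place of $K$. We obtain a compact space $P_j$ and dynamics $f_j$ such that, for $x\in B_j$, both Hamiltonians of $f_j$ equal $H_j$ and
$$|f_j|\le13CK\le13C\,\Upsilon(2+|x|).$$
The constant $C$ does not depend on $j$.

Put $P=Q=\prod_jP_j$ and
$$f(t,x,u,v)=\sum_j\chi_j(x)f_j(t,x,u_j,v_j).$$
This function satisfies F1--F3. Saddle points of $\sca sf$ can be chosen coordinatewise, so $H=\sum_j\chi_jH_j$ is an Isaacs Hamiltonian. Inequalities (\ref{mm}) hold for $H_j$ wherever $\chi_j\ne0$, and they are preserved by convex combinations. Thus $\varphi$ is a minimax solution for $H$, and $\varphi\in\VI$.
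\end{proof}

\begin{proof}[Proof of Corollary \ref{c1}]
For $n=1$ the equality is \cite[Corollary 3]{Av}. For $n\ge2$ it fails by part (a) of the theorem.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c2}]
If $C^M$ is quasianalytic, its elements are tame by \cite{RSW}, and the inclusion follows from part (c). Otherwise the inclusion fails by part (a).
\end{proof}

\end{document}
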